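# A reflection proof of stochastic dominance for restricted estimators of cumulative incidence functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the cumulative incidence functions (CIFs) of $k$ competing risks are linearly ordered, they can be estimated by isotonizing the empiricals at each time point. El Barmi and Mukerjee [4] established that, where CIFs are tied, this makes the limiting absolute error strictly stochastically smaller. Their argument rests on an inductive proof of Kelly [7]. In this paper we give a short direct proof. After centering, the absolute error is bounded by the one-sided maximum of a symmetric random walk, and a single reflection gives the strict inequality. We also derive the limiting distributions to which the theorem refers.

*AMS subject classifications:* primary 62G05; secondary 60E15, 60F17, 62G30.

*Keywords and phrases:* competing risks, cumulative incidence functions, isotonic regression, reflection principle, stochastic dominance.

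## 1. Introduction

Consider a subject who fails at time $T$ from one of $k\ge 2$ competing causes, and let $\delta\in\{1,\dots,k\}$ record the cause. We take $T$ to have a continuous distribution, with survival function $S$. The cumulative incidence functions (CIFs) are

$$F_j(t)=P[T\le t,\ \delta=j],\qquad 1\le j\le k,\tag{1.1}$$

and we assume throughout that

$$F_1\le F_2\le\cdots\le F_k.\tag{1.2}$$

El Barmi et al. [2] studied estimation under (1.2) for two risks. El Barmi and Mukerjee [4] treated $k$ risks, using the pointwise isotonic estimator of Hogg [5]. Their main justification of this estimator is their Theorem 4.1: if $F_i(t)>0$ is tied with another CIF at $t$, then the limiting error of the restricted estimator falls in each interval $[-u,u]$, $u>0$, with strictly greater probability than that of the empirical.

Comparisons of this kind began with independent normal variables having ordered means. Lee [8] proved that isotonic regression lowers the mean squared error (MSE) of every coordinate. Kelly [7] strengthened this to stochastic dominance by an induction. Hwang and Peddada [6] reached elliptical distributions and other orderings by differentiating the coverage probability. For CIFs, [2] has a constructive proof when $k=2$. The authors of [4] report that they did not find one for general $k$, and they appeal instead to Kelly's argument. More recently, Soloff et al. [11] showed that each coordinate of the isotonic regression of an exchangeable vector is distributed as an order statistic of the running averages.

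Our aim is a direct proof of the theorem in [4], for all $k$ and with strict inequality. The key observation is that, in a nondecreasing vector with sum zero, no entry in the lower half is larger in absolute value than the first entry. For an isotonic regression the first entry is just a minimum of running averages. Thus we need no induction, no comparison of regressions on different index sets, and no variation of the means. The other ingredients are classical. Separating the average from the residuals is the device used in [7] and [4], the reflection is that of Lévy's maximal inequality, and adding back the average is a peakedness argument of the kind introduced by Birnbaum [1].

In Section 2 we define the estimators, and in Section 3 we derive their limits. Section 4 contains the new proof; it uses only (2.1), property (a) below and Theorem 3.1. In Section 5 we draw the consequences for MSE and confidence intervals. Section 6 treats censoring, and Section 7 comments on the scope of the method.

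## 2. Estimators and consistency

For a vector $\mathbf x$ of any length, put $Av[\mathbf x;r,s]=(x_r+\cdots+x_s)/(s-r+1)$. Its isotonic regression, $E(\mathbf x|\mathcal I)$, is its Euclidean projection onto the cone $\mathcal I$ of nondecreasing vectors. The standard max–min formula (Robertson et al. [10], Chapter 1) is

$$E(\mathbf x|\mathcal I)_i=\max_{r\le i}\min_{s\ge i}Av[\mathbf x;r,s].\tag{2.1}$$

We use three elementary properties.

(a) The regression commutes with the addition of a constant and preserves the sum of the coordinates, because $\mathcal I$ is invariant under the addition of constants. It also commutes with positive scaling, and with the isometry $(x_1,\dots,x_l)\mapsto(-x_l,\dots,-x_1)$, since these maps preserve $\mathcal I$.

(b) By (2.1), it is 1-Lipschitz in the maximum norm, and its coordinates lie between $\min_j x_j$ and $\max_j x_j$.

(c) If $\max_{j\le p}x_j\le\min_{j>p}x_j$, then the regression *splits* at $p$: it is obtained by isotonizing the first $p$ coordinates and the remaining ones separately. Indeed, the separate fits minimize the sum of squares under fewer constraints, and by (b) they satisfy the omitted constraint.

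Given $n$ independent copies $(T_a,\delta_a)$ of $(T,\delta)$, the empirical and restricted estimators are

$$\hat F_j(t)=\frac1n\sum_{a=1}^n I(T_a\le t,\ \delta_a=j),\qquad \hat{\mathbf F}^*(t)=E(\hat{\mathbf F}(t)|\mathcal I).\tag{2.2}$$

Let $\|\cdot\|$ denote the supremum over coordinates and times. Since $\mathbf F(t)\in\mathcal I$, property (b) and the Glivenko–Cantelli theorem give $\|\hat{\mathbf F}^*-\mathbf F\|\le\|\hat{\mathbf F}-\mathbf F\|\to0$ a.s., as in [4].

## 3. Weak convergence

The limits in this section are those found in [4]. The idea that isotonization eventually acts only within groups of tied values goes back to El Barmi and Mukerjee [3]. Write

$$\mathbf Z_n=\sqrt n\,[\hat{\mathbf F}-\mathbf F],\qquad \mathbf Z_n^*=\sqrt n\,[\hat{\mathbf F}^*-\mathbf F].$$

By Donsker's theorem, $\mathbf Z_n$ converges weakly, in the supremum norm on $[0,\infty]$, to a centered Gaussian process $\mathbf Z$. Each $Z_j$ is distributed as $B^0(F_j)$, with $B^0$ a Brownian bridge, and

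$$Cov(Z_i(t),Z_j(t))=F_i(t)[\delta_{ij}-F_j(t)],\tag{3.1}$$

where $\delta_{ij}=I(i=j)$. By (1.2), the set $\mathcal S_{it}=\{j:F_j(t)=F_i(t)\}$ is an interval of integers.

**Theorem 3.1.** *For fixed $t$, $\mathbf Z_n^*(t)\xrightarrow{d}\mathbf Z^*(t)$, where, for each $i$, $(Z_j^*(t):j\in\mathcal S_{it})$ is the isotonic regression of $(Z_j(t):j\in\mathcal S_{it})$.*

With probability tending to one, $\hat F_i(t)<\hat F_j(t)$ whenever $F_i(t)<F_j(t)$. On this event the regression in (2.2) splits into regressions on the sets $\mathcal S_{it}$, by (c). On each of these sets $\mathbf F(t)$ is constant, so by (a) the restriction of $\mathbf Z_n^*(t)$ to the set is the isotonic regression of the restriction of $\mathbf Z_n(t)$. The theorem follows by continuous mapping.

Section 4 needs nothing more, but the same reasoning gives the limit of the whole process. Call $j$ a *boundary* if $F_j\not\equiv F_{j+1}$. The boundaries divide $\{1,\dots,k\}$ into groups of identical CIFs. Let $\Psi$ be the map that isotonizes each group separately. Call $t\in[0,\infty]$ a *touching point* if $F_j(t)=F_{j+1}(t)>0$ for some boundary $j$.

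**Theorem 3.2.** *Let $K\subset[0,\infty]$ be closed. Then $\mathbf Z_n^*$ converges weakly to $\Psi(\mathbf Z)$ in the supremum norm on $K$ if and only if $K$ contains no touching point.*

Suppose that $K$ has no touching point, and fix $\epsilon>0$. By compactness there is a $\gamma>0$ such that $F_{j+1}(t)-F_j(t)\ge\gamma$ whenever $j$ is a boundary, $t\in K$ and $F_{j+1}(t)\ge\epsilon$. Put

$$\omega_\epsilon(\mathbf z)=\max_j\,\sup\{|z_j(t)|:F_j(t)<\epsilon\}.$$

Work on the event $2\|\mathbf Z_n\|\le\gamma\sqrt n$, whose probability tends to one. For $t\in K$, let $p$ be the number of indices with $F_j(t)<\epsilon$. The regression splits at every boundary $j\ge p$, and $p$ is itself a boundary if $0<p<k$. Hence $\mathbf Z_n^*(t)$ and $\Psi(\mathbf Z_n(t))$ agree in all coordinates after the $p$th. By (b), their first $p$ coordinates are at most $\omega_\epsilon(\mathbf Z_n)$ in absolute value. Thus

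$$\sup_{t\in K}\max_j|Z_{jn}^*(t)-\Psi(\mathbf Z_n(t))_j|\le2\omega_\epsilon(\mathbf Z_n).$$

Now $\omega_\epsilon(\mathbf Z_n)\xrightarrow{d}\omega_\epsilon(\mathbf Z)$, and $\omega_\epsilon(\mathbf Z)\to0$ in probability as $\epsilon\downarrow0$, by continuity of $B^0$ at zero. So the left side tends to zero in probability, and continuous mapping gives the convergence.

Conversely, suppose that $F_j(t)=F_{j+1}(t)>0$ for a boundary $j$ and some $t\in K$. Then $Z_{jn}^*(t)\le Z_{j+1,n}^*(t)$ for all $n$, and any weak limit inherits this inequality. However, $j$ ends a group and $j+1$ begins one, so (2.1) gives

$$\Psi(\mathbf Z(t))_j-\Psi(\mathbf Z(t))_{j+1}\ge Z_j(t)-Z_{j+1}(t).$$

The right side is $N(0,2F_j(t))$ and is positive with probability $1/2$. This proves the theorem.

Assumption (3.5) of [4] excludes touching, except at or after the right endpoint of the support of the smaller CIF. When there is no such terminal touching, $K=[0,\infty]$ gives Theorem 3.2 of [4]. The terminal case is noted there as exceptional, and the converse above shows that the limit formula fails at such points. An example is $(F_1,F_2,F_3)=(t^2/4,\,t/4,\,t/2)$ on $[0,1]$, at $t=1$. Theorem 3.1 and the next theorem hold at these points too.

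## 4. A stochastic dominance result

The following is Theorem 4.1 of [4]. No separation assumption on the CIFs is needed.

**Theorem 4.1.** *If $0<F_i(t)<1$ and $\mathcal S_{it}$ has at least two elements, then*

$$P[|Z_i^*(t)|\le u]>P[|Z_i(t)|\le u]\qquad\text{for all }u>0.$$

Relabel $\mathcal S_{it}$ as $\{1,\dots,l\}$, and let $\mathbf X=(Z_1(t),\dots,Z_l(t))$ and $\mathbf X^*=E(\mathbf X|\mathcal I)$, so that $Z_i^*(t)=X_i^*$. From (3.1) we use only that $\mathbf X$ is centered normal with

$$Cov(X_r,X_s)=\sigma^2\delta_{rs}+c,\qquad \sigma^2>0,\quad c\text{ a real constant}.\tag{4.1}$$

This law is unchanged by the isometry in (a), so we may assume that $i\le(l+1)/2$.

Let $\bar X=Av[\mathbf X;1,l]$, $R_j=X_j-\bar X$ and $\mathbf R^*=E(\mathbf R|\mathcal I)$. By (4.1), $\bar X$ is uncorrelated with $\mathbf R$, hence independent of it. By (a),

$$X_i=\bar X+R_i,\qquad X_i^*=\bar X+R_i^*.\tag{4.2}$$

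*A one-sided bound.* The vector $\mathbf R^*$ is nondecreasing and has sum zero. Therefore $R_1^*\le0$ and $(i-1)R_1^*+(l-i+1)R_i^*\le0$. Since $i-1\le l-i+1$, we get $R_1^*\le R_i^*\le-R_1^*$. Formula (2.1) for the first coordinate now gives

$$|R_i^*|\le-R_1^*=\max_{1\le s\le l}W_s,\qquad\text{where } W_s=-Av[\mathbf R;1,s].\tag{4.3}$$

*Reflection.* By (4.1), $Cov(W_s,W_q)=\sigma^2(1/q-1/l)$ for $s\le q$. Hence the centered normal variable $W_1-W_s$ is independent of $(W_s,\dots,W_l)$. In other words, $W_l,\dots,W_1$ is a symmetric random walk from $0$ to $-R_1$.

Fix $v>0$, and let $A_s$ be the event that $s$ is the largest index with $W_s>v$. This event is determined by $(W_s,\dots,W_l)$, and on it

$$P[W_1>v\mid W_s,\dots,W_l]>\tfrac12,$$

because the conditional law of $W_1$ is normal (degenerate if $s=1$) with mean $W_s>v$. The $A_s$ partition $\{\max_sW_s>v\}$, an event of positive probability since $Var(W_1)=\sigma^2(1-1/l)>0$. Integrating over each $A_s$, summing, and using (4.3), we obtain

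$$P[|R_i^*|>v]\le P[\max_sW_s>v]<2P[W_1>v]=P[|R_i|>v].\tag{4.4}$$

The last equality holds because $W_1=-R_1$ and $R_i$ have the same centered normal law.

*Adding back the average.* If $\bar X=0$ a.s., then (4.4) is the assertion. Otherwise $\bar X$ has a centered normal density $f$. The function $g(a)=P[|\bar X+a|\le u]$ is even, vanishes at infinity, and satisfies $-g'(v)=f(v-u)-f(v+u)>0$ for $v>0$. Thus, for any $Y$ independent of $\bar X$,

$$P[|\bar X+Y|\le u]=E\,g(Y)=\int_0^\infty P[|Y|\le v]\,(-g'(v))\,dv.$$

By (4.4), the integral is strictly larger for $Y=R_i^*$ than for $Y=R_i$. In view of (4.2), the theorem is proved.

**Remark.** The comparison of $|R_i^*|$ with $|R_i|$ holds in distribution, but not pointwise. For $l=i=3$ and $\mathbf R=(-1,1,0)$ we have $\mathbf R^*=(-1,\frac12,\frac12)$, so $|R_3^*|>|R_3|$ in a neighborhood of this point. If $\bar X$ is nondegenerate, isotonization lowers the conditional coverage given $\mathbf R$ there. The conditional inequality displayed as (4.3) in [4] therefore does not hold as written, although the theorem does. The proof above makes no use of it.

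## 5. Asymptotic MSE and confidence intervals

Assume the conditions of Theorem 4.1. Integrating the tail probabilities against $2u\,du$ gives $E[Z_i^*(t)^2]<E[Z_i(t)^2]$, a strict reduction in asymptotic MSE.

Next let $z$ be the upper $\alpha/2$ standard normal quantile. By (2.1), $Z_i^*(t)$ always equals one of finitely many centered normal variables, so it has no atom away from zero. Theorems 3.1 and 4.1 and Slutsky's theorem then show that the interval

$$\hat F_i^*(t)\pm z\sqrt{\hat F_i(t)[1-\hat F_i(t)]/n}$$

has limiting coverage strictly greater than $1-\alpha$.

The proof also identifies the least favorable indices in a tied group. Since $g(a)$ is nonincreasing in $|a|$, even when $\bar X$ is degenerate, (4.3) and the reversal symmetry give

$$P[|X_i^*|\le u]\ge P[|X_1^*|\le u]=P[|X_l^*|\le u],\qquad1\le i\le l.$$

Thus the gain in coverage is smallest at the two ends of $\mathcal S_{it}$.

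## 6. Censored case

Suppose that $T$ is subject to right censoring, independent of $(T,\delta)$, with a continuous survival function $S_C$. Put $\pi=SS_C$ and $d\Lambda_j=dF_j/S$, and fix $t$ with $\pi(t)>0$. The unrestricted estimator is now $\hat F_j(t)=\int_0^t\hat S(x-)\,d\hat\Lambda_j(x)$, built from the Kaplan–Meier and Nelson–Aalen estimators. It is isotonized as in (2.2).

The martingale representation of Lin [9] (see also [4], Section 7.2) gives $\mathbf Z_n(t)\xrightarrow{d}\mathbf Z(t)$, with

$$Z_j(t)=\int_0^tS(x)\,dG_j(x)-\int_0^t[F_j(t)-F_j(x)]\,d(G_1+\cdots+G_k)(x).\tag{6.1}$$

Here the $G_j$ are independent centered Gaussian martingales with variance functions $\int_0^\cdot d\Lambda_j/\pi$. Theorem 3.1 holds with the same proof.

Assume that $F_i(t)>0$, that $\mathcal S_{it}$ has at least two elements, and that the CIFs indexed by $\mathcal S_{it}$ agree on $[0,t]$. The last condition is automatic unless $t$ is a touching point. For $j\in\mathcal S_{it}$, the $G_j$ are then identically distributed on $[0,t]$, and the second integral in (6.1) does not depend on $j$. Hence these $Z_j(t)$ are exchangeable, and (4.1) holds with

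$$\sigma^2=\int_0^t\frac{S^2}{\pi}\,d\Lambda_i=\int_0^t\frac{dF_i}{S_C}>0.$$

Since Section 4 used only normality and (4.1), the conclusion of Theorem 4.1 holds here as well.

## 7. Conclusion

We have proved the stochastic dominance theorem of El Barmi and Mukerjee [4] from the pointwise bound (4.3) and one reflection. The factor 2 in the reflection inequality is exactly what turns one tail of the unrestricted residual into both tails. The proof applies to every centered exchangeable normal vector whose coordinates are not all equal, including the singular case in which their sum is zero.

The proof uses the equal weights and equal means that the competing risks limit supplies. It does not replace the arguments of [7] and [6] for unequal weights or means. It also concerns one time point at a time, and does not address the conjecture in [4] on confidence bands.
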